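# Dimension-Free Decomposable Submodular Function Minimization using Local Coverage Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact minimization of a sum of submodular functions when each summand comes only with a discrete minimization oracle. In known weakly polynomial algorithms, the number of calls grows polynomially with the size of the summands' supports. We remove this dependence for weighted polymatroid rank functions of rank at most $k$ and their complements. Up to logarithmic factors, $k^4$ calls per summand and $k^3$ maximum flows suffice, and neither count depends on the size of the ground set.

The reason is that the nearly tight constraints at any point of the base polytope hold with equality at a common vertex. Sampling finds this vertex, and it defines a coverage function that is accurate near the point. With value oracles alone, the method runs in almost-linear time for polylogarithmic $k$, even though no exact graph-cut representation need exist. It gives the same running time for weighted intersection of direct sums of low-rank matroids. We also prove that $\Omega(k/\log k)$ calls per summand are necessary.

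## 1 Introduction

A set function $F$ on a ground set $V$ of $n$ elements is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. Examples include cuts, coverage functions, matroid ranks and many higher-order energies in computer vision [2, 3]. We normalize $F(\varnothing)=0$, and write $u(A)=\sum_{a\in A}u_a$ for a vector $u$.

Submodular function minimization (SFM) takes polynomial time given function values [4], but general algorithms are far from linear time. Large instances usually have the form

$$\min_{A\subseteq V}\ F(A)=b(A)+\sum_{i=1}^r F_i(A),\tag{1}$$

where $b$ is a known vector and each $F_i$ is easy to handle alone. Kumar, Bach and Pock [1] measure the cost of solving (1) by the number of calls to the *discrete oracles*

$$u\ \longmapsto\ \text{a minimizer of } F_i(A)-u(A).\tag{2}$$

They observe that the total variation oracles used by splitting methods each take many such calls, and they reduce this number with a box constraint. The saving is empirical: a single constrained total variation problem may still take on the order of $n$ calls. This leaves open whether the number of discrete calls has to grow with $n$ at all.

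**Problem setting and approach.** A *polymatroid of rank at most $k$* on $V_i\subseteq V$ is a nondecreasing, integer-valued submodular function $\rho_i$ with $\rho_i(\varnothing)=0$ and $\rho_i(V_i)\le k$. We assume that $b$ is an integer vector and that each summand has one of the forms

$$F_i(A)=c_i\,\rho_i(A\cap V_i)\qquad\text{or}\qquad F_i(A)=c_i\big[\rho_i(V_i\setminus A)-\rho_i(V_i)\big].\tag{3}$$

We set $\sigma_i=+1$ in the first case and $\sigma_i=-1$ in the second, and discard zero summands. The weights $c_i$ are arbitrary positive integers, and the supports $V_i$ may be arbitrarily large. Weights, signs and supports are known, while the $\rho_i$ are black boxes. We write $C=\sum_i c_i$ and $N=n+\sum_i|V_i|$.

For $k=1$, this class contains all weighted graph and hypergraph cuts and all coverage functions. For larger $k$, it contains the robust potentials $\min\{|A\cap V_i|,|V_i\setminus A|,k\}$ with $|V_i|\ge2k$ [14], the dimension of the span of feature vectors in $\mathbb R^k$, and the rank function of every matroid of rank at most $k$.

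Such summands need not be representable by graph cuts, even with auxiliary nodes. An example is the polymatroid on four elements with value 2 on singletons, 3 on five of the six pairs, and 4 on all other nonempty sets [13]. We therefore approximate each summand only near the current dual point. We maximize the dual of the approximation by a maximum flow, take a damped step, and repeat.

**Related work.** Methods based on total variation oracles [5, 6, 7] converge linearly, with guarantees polynomial in $n$. Two stronger results depend on the support sizes. Axiotis et al. [8] use $\tilde O(m^4)$ discrete calls per summand and $\tilde O(m^2)$ maximum flows, where $m=\max_i|V_i|$. The framework of Dong et al. [9] uses a number of separation calls nearly linear in $\sum_i|V_i|$, with polynomial overhead in time.

The algorithm of [10] uses nearly linearly many evaluations in $n$, but is polynomial in the range of the whole sum, hence in $C$. Veldt, Benson and Kleinberg [11] handle large supports approximately when the summands depend only on cardinality. Jegelka, Lin and Bilmes [12] iterate graph-cut upper bounds to obtain approximate minimizers.

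Several of our ingredients are known:

- The damped iteration over sandwiching polytopes is that of [8].
- The coverage function attached to a vertex is a polymatroid form of the fundamental transversal matroid [17].
- Spanning a matroid by random elements goes back at least to Karger [18].
- Rounding flows along cycles is standard [19, 20], as is the use of communication complexity for oracle lower bounds [21].

The main new step is Proposition 1, which finds a sandwiching polytope whose quality and oracle cost depend only on the rank. It uses perturbed minimizations, as Algorithm 1 of [1] does, but perturbs by a small multiple of the rank instead of the cardinality.

**Contributions.** Our main result is the following.

**Theorem 1.** *Let $F$ be given by (1) and (3), let $0<\delta<1/2$, and put $L=\ln(2kC/\delta)$. There are randomized algorithms that achieve the following with probability at least $1-\delta$.*

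*(a) Given the discrete oracles, an exact minimizer is found with $O(k^4L^3)$ calls per summand and $O(k^3L^2)$ maximum flows on graphs with $O(kN)$ arcs.*

*(b) Given only value oracles for the $\rho_i$, an exact minimizer and an integer optimal dual solution are found with $N\operatorname{poly}(k,\log(NC/\delta))$ evaluations. The running time is $N^{1+o(1)}\operatorname{poly}(k,\log(U/\delta))$, where $U=C+\|b\|_\infty$.*

In part (a), the oracles return only sets, with no dual certificates. The number of calls is independent of $n$, of the supports and of $b$, and is polylogarithmic in the number of summands and their weights.

Proposition 4 gives a lower bound of $\Omega(k/\log k)$ calls per summand, so the polynomial dependence on the rank is unavoidable. Section 5 extends almost-linear time weighted bipartite matching to the intersection of direct sums of low-rank matroids.

## 2 Review of Submodular Functions and Polymatroids

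The facts on submodular functions used here can be found in [2, 3].

**Base polytope.** Let
$$B(F)=\{s:\ s(V)=F(V),\ s(A)\le F(A)\text{ for all }A\}.$$
The base polytope of a sum is the Minkowski sum of the base polytopes. A linear function $w^\top s$ is maximized over $B(F)$ by the *greedy vertex*. It lists the elements by decreasing $w$ and gives each its marginal value over its predecessors.

For $x\in B(F)$, the *slack* $R(A)=F(A)-x(A)$ is nonnegative and submodular. Hence

$$\max\{R(A\cup B),\,R(A\cap B)\}\le R(A)+R(B).\tag{4}$$

Sets of zero slack are called *$x$-tight*. They are closed under union and intersection.

**The dual problem.** For the summands (3), $B(F_i)=\sigma_ic_iB(\rho_i)$, extended by zeros outside $V_i$. Write $\mathbf s=(s_1,\dots,s_r)$. Edmonds' theorem gives

$$\min F=\max_{s_i\in B(F_i)}D(\mathbf s),\qquad D(\mathbf s)=\sum_{a\in V}\min\Big\{b_a+\sum_i s_{ia},\ 0\Big\}.$$

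The function $D$ is concave and 1-Lipschitz in the $\ell_1$ norm. Since $\|s_i\|_1\le kc_i$, every feasible $\mathbf s$ satisfies
$$0\le\operatorname{gap}(\mathbf s):=\min F-D(\mathbf s)\le 2kC.$$

**Closure and flats.** Let $\rho$ be a polymatroid of rank at most $k$ on $V$. The *closure* $\operatorname{cl}(A)=\{a:\rho(A\cup\{a\})=\rho(A)\}$ is the largest superset of $A$ of the same rank. Closure is monotone and idempotent, and closed sets are called *flats*.

An intersection of flats is a flat. A flat properly contained in another has rank smaller by at least one. Consequently, every flat is the closure of at most $k$ elements. Every $x\in B(\rho)$ is nonnegative, and its slack satisfies

$$R(\operatorname{cl}(A))=R(A)-x(\operatorname{cl}(A)\setminus A)\le R(A).\tag{5}$$

**Using the discrete oracle.** By scaling and complementing, (2) is an oracle for minimizing $\rho-u$. Large positive or negative entries of $u$ force chosen elements into or out of the minimizer. In particular, one call computes $\operatorname{cl}(T)$, the unique minimizer of $\rho(A)-|A|/(2n)$ over $A\supseteq T$.

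A greedy vertex $y$ takes $O(k\log 2k)$ calls. Start with $T=\varnothing$ and $y=0$. While $\operatorname{cl}(T)\ne V$, take the first element $e$ outside $\operatorname{cl}(T)$, set $y_e=\rho(T\cup\{e\})-\rho(T)$, and add $e$ to $T$. There are at most $k$ steps. Each marginal value is found by bisection on $u_e$, with all other elements forced.

**Flows.** Maximum flows and minimum-cost flows on $m$ arcs, with integer capacities and costs of at most $\beta$ bits, can be computed exactly in time $m^{1+o(1)}\operatorname{poly}(\beta)$ [15, 16].

## 3 Fast Submodular Function Minimization with Local Coverage Models

We first build the model of one summand. We then use the models of all summands to improve the dual point and to round it.

### 3.1 Single submodular function

We omit the index $i$. Let $\rho$ be a nonzero polymatroid of rank at most $k$ on $V$, let $x\in B(\rho)$, and let $R=\rho-x$.

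> **Algorithm 1: From the discrete oracle to a coverage model**
>
> **Input:** $\rho$, $x$ and an integer $t\ge k$. Put $\varepsilon=1/(5kt)$.
>
> 1. Draw $a_1,\dots,a_t$ independently, choosing $a$ with probability $x_a/x(V)$.
> 2. For each $\ell$, find a set $J_\ell$ that minimizes $g(A)=R(A)+3\varepsilon\rho(A)$ over $A\ni a_\ell$, up to an additive error of at most $\varepsilon$.
> 3. Compute the greedy vertex $y$ of $B(\rho)$ for $w=\sum_\ell 1_{J_\ell}$. Let $E$ be its support.
> 4. For each $e\in E$, find the largest $y$-tight set $H_e$ not containing $e$. Put $K_e=V\setminus H_e$.
> 5. **Output** $\displaystyle\hat\rho(A)=\sum_{e\in E}y_e\,\mathbb 1[A\cap K_e\ne\varnothing]$.

The set $H_e$ exists because the $y$-tight sets avoiding $e$ include $\varnothing$ and are closed under union. Since $y$ is a nonnegative integer vector, $|E|\le k$.

**Proposition 1.** *Algorithm 1 makes $t+O(k\log 2k)$ discrete calls. Its output satisfies $\hat\rho\ge\rho$ and $\hat\rho(V)=\rho(V)$. With probability at least $1-k^2e^{-t/(2k)}$, we also have $\hat\rho(A)=\rho(A)$ for every $A$ with $R(A)\le\varepsilon$. In that event, for every $\alpha\ge5k^2t$,*

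$$x+\tfrac1\alpha\big(B(\hat\rho)-x\big)\ \subseteq\ B(\rho)\ \subseteq\ B(\hat\rho).\tag{6}$$

**Proof.** Each $J_\ell$ takes one call, because $g$ is a positive multiple of $\rho-x/(1+3\varepsilon)$. Each $H_e$ takes one call, being the unique minimizer of $\rho(A)-y(A)-|A|/(2n)$ over $A\not\ni e$. Together with the greedy vertex, this gives the count.

Call a flat $H$ *nearly tight* if $R(H)\le\varepsilon$, and let $S=\{a_1,\dots,a_t\}$. We establish four statements.

- (a) With the stated probability, $\operatorname{cl}(S\cap H)=H$ for all nearly tight flats $H$ simultaneously.
- (b) If a nearly tight flat contains $a_\ell$, then it contains $J_\ell$.
- (c) Every $J_\ell$ is $y$-tight.
- (d) We have $\hat\rho\ge\rho$, with equality on $y$-tight sets.

*Proof of (a).* We first show that it is enough to span at most $k$ fixed flats. Let $\mathcal M$ be the family of intersections of nearly tight flats; it contains $V$.

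Each member of $\mathcal M$ is an intersection of at most $k$ nearly tight flats. To see this, start from $V$ and intersect with one flat at a time, skipping those that change nothing. Each remaining step lowers the rank. By (4), it follows that $R\le k\varepsilon$ on $\mathcal M$.

Put $C_0=\operatorname{cl}(\varnothing)$. While $C_{j-1}\ne V$, choose an inclusion-minimal $G_j\in\mathcal M$ with $G_j\not\subseteq C_{j-1}$, and put $C_j=\operatorname{cl}(C_{j-1}\cup G_j)$. The rank increases at each step, so $C_m=V$ for some $m\le k$. We have $R(C_0)=0$, so induction with (4) and (5) gives

$$R(C_j)+x\big(C_j\setminus(C_{j-1}\cup G_j)\big)=R(C_{j-1}\cup G_j)\le jk\varepsilon.\tag{7}$$

Suppose that $\operatorname{cl}(S\cap G_j)=G_j$ for all $j$, and let $H$ be nearly tight. We show by induction that $H\cap C_j\subseteq\operatorname{cl}(S\cap H)$. This is clear for $j=0$. For $j\ge1$, put
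$$P=H\cap C_j,\qquad Q=H\cap(C_{j-1}\cup G_j).$$
Since $H\cap G_j\in\mathcal M$, minimality of $G_j$ implies that either $G_j\subseteq H$ or $H\cap G_j\subseteq C_{j-1}$. In both cases $Q\subseteq\operatorname{cl}(S\cap H)$. Using $\rho(Q)\ge x(Q)$, then (4) and (7), we obtain

$$\rho(P)-\rho(Q)\le R(P)+x(P\setminus Q)\le R(H)+R(C_j)+x(P\setminus Q)\le(1+k^2)\varepsilon<1.$$

Ranks are integers, so $\rho(P)=\rho(Q)$ and $P\subseteq\operatorname{cl}(Q)$. This completes the induction, and $j=m$ gives $\operatorname{cl}(S\cap H)=H$.

It remains to bound the probability that some $G=G_j$ is not spanned. These flats do not depend on the samples. Let $T$ be the set of samples drawn so far that lie in $G$, and let $d=\rho(G)-\rho(T)$. If $d\ge1$, then

$$x(G\setminus\operatorname{cl}(T))\ge x(G)-\rho(T)=d-R(G)\ge d/2,$$

because $R(G)\le k\varepsilon\le1/2$. The next sample therefore lowers $d$ by at least one with probability at least $d/(2k)$. After $t$ samples, $\mathbb E\,d\le k(1-1/(2k))^t$. Markov's inequality and a union bound over $j$ prove (a).

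*Proof of (b).* Write $J=J_\ell$, and let $H\ni a_\ell$ be nearly tight. The set $J\cap H$ is feasible in step 2, and $R(J\cap H)\le R(J)+\varepsilon$ by (4). Thus

$$g(J)-\varepsilon\le g(J\cap H)\le g(J)+\varepsilon-3\varepsilon\big(\rho(J)-\rho(J\cap H)\big).$$

The difference of ranks is at most $2/3$, so it is zero. Hence $J\subseteq\operatorname{cl}(J\cap H)\subseteq H$.

*Proof of (c).* Comparing $J_\ell$ with $V$ gives $R(J_\ell)\le g(J_\ell)\le g(V)+\varepsilon\le4k\varepsilon$. Since $w^\top y\ge w^\top x$,

$$\sum_\ell\big(\rho(J_\ell)-y(J_\ell)\big)\le\sum_\ell R(J_\ell)\le4kt\varepsilon<1.$$

The terms on the left are nonnegative integers, so they all vanish.

*Proof of (d).* Let $E_A=\{e\in E:A\cap K_e\ne\varnothing\}$, so that $\hat\rho(A)=y(E_A)$. Let $H$ be the intersection of the sets $H_e$ with $e\in E\setminus E_A$, or $H=V$ if there are none. It is $y$-tight, contains $A$, and satisfies $H\cap E\subseteq E_A$. Therefore
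$$\rho(A)\le\rho(H)=y(H)\le\hat\rho(A).$$
If $A$ is itself $y$-tight, then $A\subseteq H_e$ for every $e\in E\setminus A$. Thus $E_A\subseteq A$ and $\hat\rho(A)\le y(A)=\rho(A)$.

*Conclusion.* Assume the event in (a), and let $H$ be nearly tight. Let $J$ be the union of the sets $J_\ell$ with $a_\ell\in H$. By (b), $S\cap H\subseteq J\subseteq H$, so $\rho(J)=\rho(H)$ by (a). By (c), $J$ is $y$-tight. Hence $y(H)\ge y(J)=\rho(H)$, and *every nearly tight flat is tight at the single vertex $y$*.

If $R(A)\le\varepsilon$, then $H=\operatorname{cl}(A)$ is nearly tight by (5). By (d) and monotonicity of $\hat\rho$,
$$\rho(A)\le\hat\rho(A)\le\hat\rho(H)=\rho(H)=\rho(A).$$
If instead $R(A)>\varepsilon$, then $\hat\rho(A)-x(A)\le k\le\alpha R(A)$. Thus $\hat\rho-x\le\alpha R$ on all sets.

For $\hat x\in B(\hat\rho)$, this gives $x(A)+(\hat x(A)-x(A))/\alpha\le\rho(A)$, with equality at $A=V$. That is the first inclusion in (6). The second follows from (d). ∎

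### 3.2 Sum of submodular functions

Given a feasible $\mathbf s$, run Algorithm 1 on each $\rho_i$ at $x_i=\sigma_is_i/c_i$. Replacing $\rho_i$ by $\hat\rho_i$ in (3) defines $\hat F_i\ge F_i$ and $\hat F=b+\sum_i\hat F_i\ge F$.

Each $\hat F_i$ is a sum of at most $k$ *terms*. The term $(i,e)$ has weight $\omega=c_iy_{ie}$ and set $K=K_{ie}\ni e$. A positive term ($\sigma_i=+1$) equals $\omega\,\mathbb 1[A\cap K\ne\varnothing]$, and a negative term equals $\omega(\mathbb 1[K\not\subseteq A]-1)$. The base polytope of the term consists of the vectors $\sigma_iz$, where $z\ge0$ is supported on $K$ and has total mass $\omega$.

**Ascent target.** We minimize $\hat F$ by the usual network with $O(kN)$ arcs. It has a source, a sink, and one node for each element and each term.

- A negative term has an arc of capacity $\omega$ from the source, and uncapacitated arcs to the elements of $K$.
- A positive term has uncapacitated arcs from the elements of $K$, and an arc of capacity $\omega$ to the sink.
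- An element $a$ has an arc of capacity $|b_a|$, from the source if $b_a<0$ and to the sink if $b_a>0$.

Let $\Omega$ be the total capacity leaving the source. The cheapest cut whose source side meets $V$ in $A$ has capacity $\hat F(A)+\Omega$. An integer maximum flow therefore has value $\phi=\min\hat F+\Omega$ and yields a minimizer $A$ of $\hat F$.

For each term $(i,e)$, take the vector of flows between its node and $K$, and add its unused capacity to coordinate $e$. Multiplying by $\sigma_i$ and summing over $e$ gives an integer vector $\hat s_i\in B(\hat F_i)$.

By flow conservation, $b+\sum_i\hat s_i$ is a difference of two nonnegative vectors. The first collects the unused sink capacities. The second collects the unused source capacities and has mass $\Omega-\phi$. Hence

$$D(\hat{\mathbf s})\ge\phi-\Omega=\hat F(A)\ge F(A).\tag{8}$$

### 3.3 Rounding and the complete algorithm

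The models also let us round the dual point. This is needed only when an integer dual solution is wanted.

**Rounding target.** Suppose that the coordinates of $\mathbf s$ are multiples of $2^{-\beta}$. Since $s_i\in B(\hat F_i)$, we can write $s_i=\sigma_i\sum_ez_{ie}$, where $z_{ie}\ge0$ is supported on $K_{ie}$ and has mass $c_iy_{ie}$. This is a transportation problem, so a maximum flow finds a solution in multiples of $2^{-\beta}$.

Introduce a root $o$, and nodes for terms $(i,e)$, for incidences $[i,a]$ with $a\in V_i$, and for elements $a$. The following signed arc values form a circulation:

$$o\xrightarrow{\ \sigma_ic_iy_{ie}\ }(i,e)\xrightarrow{\ \sigma_i(z_{ie})_a\ }[i,a]\xrightarrow{\ s_{ia}\ }a\xrightarrow{\ \sum_is_{ia}\ }o.$$

The arcs whose values are odd multiples of $2^{-\beta}$ form a subgraph with even degrees. Split it into undirected cycles, and push $2^{-\beta}$ around each cycle in a uniformly random direction. Repeat with $\beta-1,\dots,1$.

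The result is an integer circulation. Each arc value has been rounded to its floor or ceiling, and its expectation is unchanged. Let $\hat s_{ia}$ be the new value on $[i,a]\to a$. Integer values do not move and no value changes sign, so $\hat s_i\in B(\hat F_i)$. Also, $\mathbb E\,\hat{\mathbf s}=\mathbf s$.

> **Algorithm 2: Minimizing the sum**
>
> **Input:** integers $t\ge k$, $T_1$ and $T_2$. Let $\alpha$ be the smallest power of two that is at least $5k^2t$.
>
> 1. Initialize $s_i=\sigma_ic_ix_i$, with $x_i$ any greedy vertex of $B(\rho_i)$.
> 2. Repeat for $T_1+T_2$ rounds:
>    - Build the models $\hat F_i$ at $\mathbf s$, using fresh samples.
>    - Let $\hat{\mathbf s}$ be the ascent target in the first $T_1$ rounds, and the rounding target afterwards.
>    - Set $\mathbf s\leftarrow\mathbf s+(\hat{\mathbf s}-\mathbf s)/\alpha$.
> 3. **Output** the set $A$ of round $T_1$ and, if $T_2>0$, the integer point $\bar{\mathbf s}$ nearest to $\mathbf s$.

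All targets are integer points. After $\tau$ rounds, the coordinates of $\mathbf s$ are therefore multiples of $\alpha^{-\tau}$, as the rounding target requires.

## 4 Theoretical Analysis

Call a run *ideal* if each execution of Algorithm 1, given the past, is conditioned on satisfying (6). All iterates of an ideal run are feasible. The actual run can be coupled with an ideal one so that they differ with probability at most

$$r(T_1+T_2)\,k^2e^{-t/(2k)}.\tag{9}$$

**Proposition 2.** *In an ideal run, an ascent round that starts with gap $\eta$ ends with gap at most $(1-1/\alpha)\eta$. Its set $A$ satisfies $F(A)-\min F\le\alpha\eta$. In particular, for*
$$T_1=1+\lceil\alpha\ln(16\alpha kC/\delta)\rceil,$$
*the output set minimizes $F$, and the gap after $T_1$ rounds is at most $\delta/8$.*

**Proof.** Let $\mathbf s^+$ be the new iterate. By concavity of $D$ and (8),

$$D(\mathbf s^+)-D(\mathbf s)\ge\frac{D(\hat{\mathbf s})-D(\mathbf s)}{\alpha}\ge\frac{\eta+F(A)-\min F}{\alpha}.$$

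This proves the contraction. Since $\mathbf s^+$ is feasible, the left side is at most $\eta$, which proves the bound on $F(A)$.

The initial gap is at most $2kC$, so round $T_1$ starts with gap at most $\delta/(8\alpha)$. Its set has $F(A)-\min F<1$. As $F$ is integer-valued, $A$ is a minimizer. ∎

**Proposition 3.** *Take $T_1$ as above and $T_2=\lceil\alpha^2\ln(4N/\delta)\rceil$. In an ideal run, $\bar{\mathbf s}$ is feasible and has gap zero with probability at least $1-\delta/4$.*

**Proof.** In a rounding round, each $b_a+\sum_is_{ia}$ keeps its expectation and stays between its floor and ceiling. The function $\min\{\cdot,0\}$ is affine on that interval. Thus the expected gap does not change, and remains at most $\delta/8$.

Let $\theta$ be the fractional part of a coordinate $s_{ia}$. After one rounding round it becomes $\theta^+=\theta+(X-\theta)/\alpha$, where $X$ is a Bernoulli variable with mean $\theta$. Therefore

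$$\mathbb E\big[\theta^+(1-\theta^+)\big]=(1-\alpha^{-2})\,\theta(1-\theta).$$

The distance to the nearest integer is at most $2\theta(1-\theta)$, and there are at most $N$ coordinates. After $T_2$ rounds,
$$\mathbb E\,\|\mathbf s-\bar{\mathbf s}\|_1\le\tfrac N2\,e^{-T_2/\alpha^2}\le\delta/8.$$

By Markov's inequality, $\operatorname{gap}(\mathbf s)+\|\mathbf s-\bar{\mathbf s}\|_1<1$ with probability at least $1-\delta/4$. In that event, $|\bar s_i(A)-s_i(A)|<1$ for every $i$ and $A$. Since $\bar s_i$ and $F_i$ are integer-valued, $\bar s_i\in B(F_i)$. Finally, $\operatorname{gap}(\bar{\mathbf s})$ is a nonnegative integer smaller than one. ∎

**Guarantees with discrete oracles.** Take $T_2=0$ and $t=\lceil\gamma kL\rceil$, where $\gamma$ is a sufficiently large absolute constant. Then $\alpha=O(k^3L)$ and $T_1=O(k^3L^2)$. Since $r\le C$, the probability (9) is at most $\delta$. Each round uses one maximum flow and $O(kL)$ calls per summand. This proves Theorem 1(a).

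**Guarantees with value oracles.** We implement Algorithm 1 from function values, again writing $V$ and $n$ for the support and its size. A closure takes $n+1$ evaluations, which handles step 3.

For step 4, we claim that $H_e$ is the closure of the largest $y$-tight subset of $E\setminus\{e\}$. Indeed, if $A$ is $y$-tight, then $A\cap E$ is $y$-tight and has the same rank. Conversely, the closure of a $y$-tight set is $y$-tight with the same $y$-mass, so it gains no element of $E$. Thus $H_e$ is found by one SFM on at most $k$ elements and one closure.

For step 2, draw $q$ further samples from $x/x(V)$. Let $\tilde x$ be their empirical measure, scaled to total mass $x(V)$. There are at most $(n+1)^k$ flats. By Hoeffding's inequality and a union bound, for

$$q=O\big(k^2\varepsilon^{-2}(k\log(n+1)+\log(1/p))\big),$$

we have $|\tilde x(H)-x(H)|\le\varepsilon/2$ on all flats, except with probability $p$.

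Minimize $\tilde g=(1+3\varepsilon)\rho-\tilde x$ over the subsets of $\operatorname{supp}\tilde x\cup\{a_\ell\}$ that contain $a_\ell$, and let $J_\ell$ be the closure of the result. Since $\rho$ is nondecreasing and $\tilde x\ge0$, the flat $J_\ell$ minimizes $\tilde g$ over all sets containing $a_\ell$. The minimum of $g$ over these sets is also attained at a flat. Hence $J_\ell$ has error at most $\varepsilon$, as step 2 requires.

Take $t=\lceil\gamma k\ln(2kNC/\delta)\rceil$, take $T_1,T_2$ from Propositions 2 and 3, and set $p=\delta/(4r(T_1+T_2))$. For a large enough absolute constant $\gamma$, (9) is at most $\delta/2$, so the total failure probability is at most $\delta$.

The quantities $t,q,T_1,T_2$ and the bit length of the iterates are polynomial in $k$ and $\log(NC/\delta)$. The small minimizations can therefore use any polynomial-time SFM algorithm. Every evaluation is on a set of at most $\max\{q,k\}+2$ elements. Together with the flow algorithms of Section 2, this proves Theorem 1(b).

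**A lower bound.** The dependence on the rank cannot be removed, even with the stronger oracles of [1]. These also return a dual certificate, that is, a base $s\in B(F_i)$ with $\sum_a\min\{s_a-u_a,0\}=\min(F_i-u)$.

**Proposition 4.** *Let $r$ be even and let $k$ exceed an absolute constant. Suppose that a randomized algorithm minimizes every instance of (1) and (3) with probability at least $2/3$, for every valid choice of oracle answers. Then it makes $\Omega(rk/\log k)$ calls in the worst case. This holds even if $b=0$, all $c_i=1$, and the oracles return optimal values and dual certificates.*

**Proof.** Put $m=\lfloor k/2\rfloor$ and $\max\varnothing=0$. For a binary vector $\xi=(\xi_0,\dots,\xi_m)$ with $\xi_0=\xi_m=0$, define
$$\rho_\xi(A)=2\max A-\xi_{\max A},\qquad A\subseteq\{1,\dots,m\}.$$
This is the maximum over $a\in A$ of the increasing weights $2a-\xi_a$, so it is a polymatroid of rank $2m$.

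A *block* has two summands on the same $m$ elements. The first is $\rho_\xi$ with sign $+1$. The second is $\rho_\zeta$ with sign $-1$ and with the order of the elements reversed. Let $h=\max A$, and let $\ell\le h$ be the length of the longest prefix contained in $A$. The value of the block is
$$2(h-\ell)-\xi_h-\zeta_{m-\ell}.$$
Its minimum is $-2$ exactly when $\xi_h=\zeta_{m-h}=1$ for some $h$.

Take $r/2$ disjoint blocks. Give all vectors $\xi$ to Alice and all vectors $\zeta$ to Bob. From a minimizer, they can solve set disjointness on $r(m-1)/2$ bits by exchanging $O(r)$ more bits. Disjointness on this many bits needs $\Omega(rm)$ bits of communication, even with shared randomness [22].

The players run the algorithm with shared randomness, so both know each query $u$. To answer a query to $\rho_\xi$, Alice sends the largest element $h$ of a minimizer, and the bit $\xi_h$. This determines the optimal value $v$ and the minimizer $\{h\}\cup\{a<h:u_a>0\}$, which is read as $\varnothing$ when $h=0$.

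A certificate needs no further communication. The condition $\min(\rho_{\xi'}-u)\ge v$ constrains each coordinate of $\xi'$ separately. Both players can therefore compute the coordinatewise largest admissible $\xi'$ satisfying it. Since $\xi'\ge\xi$, we have $\rho_{\xi'}\le\rho_\xi$, with equality on the full set. Thus $\min(\rho_{\xi'}-u)=v$ and $B(\rho_{\xi'})\subseteq B(\rho_\xi)$. Any fixed choice of certificate for $\rho_{\xi'}$ is then valid for $\rho_\xi$.

Bob's summands are handled symmetrically. Each call costs $O(\log k)$ bits, which gives the bound. ∎

## 5 Application to Matroid Intersection

For two general matroids of rank $\kappa$ on $n$ elements, a largest common independent set can be found with $\tilde O(n\sqrt\kappa)$ rank queries [23]. The weighted problem takes $\tilde O(n\kappa^{3/4}\log W)$ queries for integer weights up to $W$ [24]. When both matroids are direct sums of rank-one matroids, the problem is bipartite matching and takes almost-linear time. This extends to arbitrary components of low rank, even when the total rank is of order $n$.

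**Proposition 5.** *Let two matroids on $n$ elements each be given as a direct sum of matroids of rank at most $k$, with a rank oracle for each component. Let $w\in\{0,\dots,W\}^n$ with $W\ge1$. With probability at least $1-\delta$, a common independent set of maximum weight can be found in time $n^{1+o(1)}\operatorname{poly}(k,\log(W/\delta))$.*

**Proof.** Use the components as summands with $c_i=1$ and $b=0$. Give sign $+1$ to the components of the first matroid and sign $-1$ to those of the second. A feasible $\mathbf s$ is then a pair $(x,x')$ of fractional bases. Replace $D$ by

$$D_w(\mathbf s)=\sum_aw_a\min\{x_a,x'_a\}=\sum_aw_a\big(x'_a+\min\{x_a-x'_a,0\}\big),$$

and measure the gap from the maximum of $D_w$ over feasible points. This maximum is at least the weight of every common independent set.

In the network of Section 3.2, give a profit $w_a$ to each unit of flow through element $a$. Any flow extends to a pair of model bases whose value is at least its profit. Conversely, a pair $(x,x')$ of model bases supports a flow of $\min\{x_a,x'_a\}$ through each $a$. One minimum-cost flow thus gives an integer maximizer of $D_w$ over the model, which we use as the ascent target.

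The model contains the true feasible set and $D_w$ is concave. So each ascent round contracts the gap by a factor $1-1/\alpha$.

The function $D_w$ is $W$-Lipschitz in $\ell_1$ and takes integer values at integer points. Its second expression above shows that rounding rounds preserve its expectation. The proof of Proposition 3 and the value-oracle implementation therefore apply, with $\delta/W$ in place of $\delta$ in the parameters. They yield bases $B_1,B_2$ maximizing $D_w=w(B_1\cap B_2)$, and $B_1\cap B_2$ is the required set. ∎

## 6 Conclusion

For weighted polymatroid rank functions and their complements, the number of discrete calls needed for exact minimization is governed by the rank, independently of the size of the ground set. Near any dual point, each summand can be replaced by a coverage function with at most $k$ terms. The sum can then be minimized in almost-linear time whenever $k$ is polylogarithmic and the numerical data are polynomially bounded.

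Two questions remain open. The correct exponent of $k$ lies between one and four, and we have not determined it. Also, the proof uses monotonicity through the closure operator. It does not cover a bounded non-monotone summand that is given as a single black box.
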